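# Softmax Policy Gradient Can Cycle Forever Where Retraining Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In performative reinforcement learning, retraining on a regularized objective converges to a stable policy when the environment is not too sensitive. This guarantee concerns updates of the occupancy measure. We show that it does not extend to softmax policy gradient on the same objective, even with exact gradients, fixed transitions and a uniform starting distribution. For every positive sensitivity, we construct a five-state environment with an affine reward response in which policy gradient stays a constant distance from the stable point forever. With three actions and $S$ states, it fails from an open set of initializations at sensitivity $2^{-\Omega(S)}$. A converse shows that this order is tight for approximate stability: softmax policy gradient tolerates sensitivity $2^{-\Theta(S)}$, whereas retraining tolerates a constant.

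## 1 Introduction

A deployed policy often changes the environment it was trained for. Mandal, Triantafyllou and Radanovic [MTR23] model this effect by letting a Markov decision process (MDP) depend on the deployed policy. Their learner repeatedly maximizes a quadratically regularized objective over occupancy measures, or takes projected gradient steps on it. With fixed transitions, their Theorem 1 gives linear convergence to a stable point when the reward sensitivity $\epsilon_r$ and the regularization strength $\lambda$ satisfy
$$\epsilon_r/\lambda<(1-\gamma)^4/(24S^{3/2}).\tag{1}$$
Their Theorem 2 treats the gradient update under similar conditions. Neither theorem restricts the number of actions.

Most learners update policy parameters instead. The conclusion of [MTR23] asks how retraining relates to policy gradient, and warns that the latter may not converge. Failure under strong feedback would be unsurprising. The question is whether it can happen under (1), or under any polynomial strengthening of (1).

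**Our Contributions:** We answer this question for softmax policy gradient.

- With five states, no positive sensitivity is safe. For every $\varepsilon>0$ there is an affine reward response with $\epsilon_r\le\varepsilon\lambda$ under which every iterate is far from the stable point. The distance does not depend on $\varepsilon$, and all step sizes up to $1/\lambda$ are covered (Theorem 1).
- Putting the number of actions into (1) does not repair it. With three actions, policy gradient with small steps fails from an open set of initializations although $\epsilon_r\le2^{-S/60}\lambda$ (Theorem 2).
- The exponential order is tight. For every environment with a fully supported starting distribution, we bound the limiting stability gap by $4^{SA}$ times a power of the sensitivity, up to polynomial factors (Theorem 3).

**Our Techniques:** There are two obstacles to building such cycles.

- Policy gradient eventually raises the probability of any action whose advantage stays positive. A cycle must hold good actions down and release them in a prescribed order. We use the fact that the logits of a state have a constant sum. As a result, actions of negligible probability determine how quickly the other actions can recover.
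- The objective is strongly concave, so an improving move of length $\ell$ gains order $\lambda\ell^2$. Weak feedback can cancel these gains around a cycle only if the moves are very short. We build a well-conditioned quadratic problem with a suitable cycle by iterating a tent map.

**Related Work:** Performative stability originates in [PZMH20]. Retraining in occupancy space has been extended to gradually shifting environments [RTMR24] and to linear MDPs [MR25]. Among policy-space methods, the closest work is [SSY+25]. It gives best-iterate guarantees for projected and natural policy gradient, with error terms that vanish with the sensitivity. Mandal [Man26] finds approximately stable mixtures using multiplicative weights, and [CH25, BDDM25] target performative optimality. The hardness results of [ACP+26] for Euclidean performative prediction apply beyond the contraction threshold. Our instances lie far below it.

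**Softmax Policy Gradient:** In a fixed MDP, softmax policy gradient converges globally [AKLM21], but it can take exponential time [LWCC21]. Our failures are permanent. Conservation of the logit sum is also used in [AKLM21], and Lemma 3 adapts an idea from that work. Our Lyapunov functions come from viewing reparametrized gradient flow as mirror descent [LWLA22].

**Other related work:** Cycles with growing waiting times go back to Shapley [Sha64]. Policy gradient can cycle in linear-quadratic games [MRJS19], and best-response dynamics can cycle in strongly monotone games [CBR26]. We know of no earlier example in which softmax policy gradient cycles while retraining is an arbitrarily strong contraction. Our tent construction is inspired by [KM72, Yar17]. The proof of Theorem 3 follows the outline of arguments for near-potential games [COP13].

## 2 Model

There are $S$ states, $A$ actions, a discount factor $\gamma$ and a starting distribution $\rho$. Write $H=1/(1-\gamma)$. Norms are Euclidean unless marked otherwise. Deploying a policy $\pi$ induces rewards $r_\pi$ and transitions $P_\pi$. Let $d^\pi$ be the discounted state-action occupancy measure of $\pi$ under $P_\pi$; it has total mass $H$. Let $\mathcal C(P)$ be the polytope of occupancy measures under $P$.

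**Assumption 1.** For all policies $\pi,\pi'$,
$$\|r_\pi-r_{\pi'}\|\le\epsilon_r\|d^\pi-d^{\pi'}\|,\qquad \|P_\pi-P_{\pi'}\|\le\epsilon_p\|d^\pi-d^{\pi'}\|.$$

In our examples the transitions are fixed, and the reward is an $\epsilon_r$-Lipschitz function $r_d$ of $d$ on the whole nonnegative orthant. They therefore also satisfy Assumption 1 of [MTR23].

**Definition 1 (Stability Gap).** Let $f_\pi(d)=\langle r_\pi,d\rangle-\frac\lambda2\|d\|^2$ and
$$\mathrm{Gap}(\pi)=\max_{d\in\mathcal C(P_\pi)}f_\pi(d)-f_\pi(d^\pi).$$
A policy $\pi_S$, or its occupancy measure $d_S$, is *stable* if its gap is zero.

**Repeated Policy Gradient:** The learner deploys $\pi_t(a|s)\propto e^{\theta_t(s,a)}$, whose occupancy measure is $d_t$. It then takes an exact gradient step in $\theta$ on $f_{\pi_t}$, holding the induced MDP fixed. Let $\mathrm{Adv}_t$ be the advantage function of $\pi_t$ for the transitions $P_{\pi_t}$ and the *adjusted reward* $r_{\pi_t}-\lambda d_t$. By the chain rule and the policy gradient theorem (see [AKLM21, ZKB+20]), the step is
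$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t\,d_t(s,a)\,\mathrm{Adv}_t(s,a).\tag{2}$$
Throughout, $\eta_t>0$ and $\sum_t\eta_t=\infty$. The update preserves $\sum_a\theta(s,a)$ at each state. We also use the performance difference identity [KL02]:
$$\langle r_{\pi_t}-\lambda d_t,\;d-d_t\rangle=\langle\mathrm{Adv}_t,d\rangle\qquad\forall d\in\mathcal C(P_{\pi_t}).\tag{3}$$

The following standard facts are our baseline. Part (c) is the argument for mirror descent in monotone mean-field games [PPE+22].

**Proposition 1.** Suppose $\epsilon_p=0$ and $\epsilon_r<\lambda$. Then $d_S$ exists and is unique, and:

(a) For $0<\eta\le1/\lambda$, the update $d\mapsto\mathrm{Proj}_{\mathcal C}(d+\eta(r_d-\lambda d))$ contracts to $d_S$ with factor $1-\eta(\lambda-\epsilon_r)$. The case $\eta=1/\lambda$ is full retraining.

(b) $\mathrm{Gap}(\pi)\ge\frac\lambda2(1-\epsilon_r/\lambda)^2\|d^\pi-d_S\|^2$.

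(c) Under the natural gradient flow $\dot\theta=\mathrm{Adv}_t$, the occupancy measure converges to $d_S$.

## 3 Non-Convergence of Repeated Policy Gradient

We first show that no positive sensitivity threshold independent of $A$ guarantees convergence of (2). Full proofs of all results are in the appendix.

**Theorem 1.** Let $\gamma\in(0,1)$ and $\lambda,\varepsilon>0$. There are an environment and initial logits with the following properties. The environment has five states, uniform $\rho$, fixed transitions and an affine reward map with $\epsilon_r\le\varepsilon\lambda$. For all step sizes $\eta_t\le1/\lambda$, the iterates (2) do not converge, and
$$\|d_t-d_S\|\ge\frac{\gamma}{40(1-\gamma)}\qquad\forall t\ge0.$$

In the same environment, one round of retraining multiplies the distance to $d_S$ by at most $\varepsilon$.

**Proof Sketch:** Two states choose points $x_1,x_2$ of a regular polygon in the complex plane. The regularizer pulls $x=x_1+x_2-1$ toward zero, and the reward response rotates this pull slightly. While one state waits near $1$, the other travels once around the polygon, so $|x|$ stays near one. The trip shrinks the traveling state's logit gaps. Halfway round, however, the pull favors the waiting state's current choice and enlarges its gaps. The numbers of duplicate actions make the traveler linger there. The two states then exchange roles.

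### 3.1 Exponentially Small Sensitivity

Theorem 1 uses many actions. The next result rules out every sensitivity threshold that is inverse polynomial in $S$, $A$, $H$ and $1/\min_s\rho(s)$.

**Theorem 2.** There are absolute constants $c_0>0$, $\gamma_0<1$ and $S_0$ such that the following holds for all $S\ge S_0$, $\gamma\in[\gamma_0,1)$ and $\lambda>0$. There is an environment with $S$ states, three actions, uniform $\rho$, fixed transitions, $\|r\|_\infty\le\lambda$ and
$$\epsilon_r\le2^{-S/60}\lambda.$$
There are also $\eta_0>0$ and a nonempty open set of initial logits from which, for all step sizes $\eta_t\le\eta_0$, the iterates (2) do not converge. Moreover,
$$\|\pi_t-\pi_S\|_\infty\ge c_0,\qquad\mathrm{Gap}(\pi_t)\ge c_0\lambda/S^2\qquad\forall t\ge0.$$

**Proof Sketch:**

- We construct a strongly concave quadratic in $O(S)$ nonnegative variables, grouped into pairs. Suppose at most one variable per pair may be positive. After we add an exponentially weak rotation, some permitted variable always has positive gradient. Releasing it and re-solving leads to a cycle of points far from the solution (Lemma 1).
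- Each variable becomes the probability of an action at its own state. A third action at that state has tiny probability, which arbitrarily small rewards can control. Suppressing this action delays the recovery of the variable, and restoring it allows the recovery. This makes policy gradient follow the cycle (Lemma 2).
- The regularizer produces the quadratic through fixed transitions. Only the rotation and the small control rewards contribute to $\epsilon_r$.

### 3.2 A Matching Guarantee

**Theorem 3.** Suppose Assumption 1 holds, $\rho_{\min}=\min_s\rho(s)>0$, and $\|r\|_\infty\le R\lambda$. There is a fixed polynomial $L$ in $S,A,H,R,1/\rho_{\min}$ such that, for all initial logits and all step sizes $\eta_t\le1/(\lambda L)$,
$$\limsup_{t\to\infty}\mathrm{Gap}(\pi_t)\le\lambda L\,4^{SA}\,(\epsilon_r/\lambda+\epsilon_p)^{1/20}.$$

**Proof Sketch:** The policies with small gradient lie in at most $2^{SA}$ small sets. A fixed reference objective increases outside these sets, so the iterates are eventually confined to a small region. No action can have positive advantage throughout that region, which bounds the gap.

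If either of our environments is frozen, Theorem 3 shows that the gap tends to zero for small steps. The failures are therefore caused by the feedback.

Now fix $\gamma\ge\gamma_0$, and consider environments with three actions, uniform $\rho$, fixed transitions and $\|r\|_\infty\le\lambda$. Let $\varepsilon^\star(S)$ be the supremum of the ratios $\epsilon_r/\lambda$ that guarantee $\limsup_t\mathrm{Gap}(\pi_t)\le\lambda/S^3$ from every initialization, for all sufficiently small step sizes. Theorems 2 and 3 give
$$\varepsilon^\star(S)=2^{-\Theta(S)}.$$
By Proposition 1, retraining, occupancy-space gradient ascent and natural gradient flow all tolerate every ratio below one.

## 4 Conclusion

The convergence guarantees for performative retraining depend on the geometry of the update. Replacing the occupancy gradient by the softmax gradient reduces the tolerable sensitivity from a constant to $2^{-\Theta(S)}$.

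Our examples start from specially chosen logits, and we do not know whether the same failures occur from the uniform policy. The initialization in Theorem 1 is symmetric across duplicate actions. Theorem 2 holds on an open set, but its step-size bound depends on the instance. The constant in the exponent and the effect of an entropy bonus also remain open.

## A Missing Proofs

Notation is local to each subsection. The value functions $V$ and $Q$ always refer to the adjusted reward.

### A.1 Proof of Non-Convergence with Five States (Theorem 1)

**The environment.** Identify the plane with $\mathbb C$, with $\langle v,v'\rangle=\mathrm{Re}(\bar vv')$. Let $K$ be a large even integer. Put $\Delta=2\pi/K$, $\omega^\alpha=e^{i\Delta\alpha}$ and $\zeta=e^{2\pi i/3}$. Take $K$ large enough that $\varepsilon'=\tan(100\Delta)\le\min\{\varepsilon,1/2\}$, and let $b=K/2+100$. For $k\in\mathbb Z_K$ define
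$$e_k=2\ \text{ if }|k|\le4,\qquad e_b=5,\qquad e_{-7}=12,\qquad e_k=1\ \text{ otherwise}.$$
Let $L=\sum_k1/e_k$. The actions form $K$ groups, and group $k$ has $60M/e_k$ actions. The large integer $M$ is chosen below.

There are two control states $j=1,2$ with zero reward, and three absorbing states $l\in\mathbb Z_3$, called sinks. From a control state, an action of group $k$ leads to sink $l$ with probability $\frac13+\frac16\langle\omega^k-\frac12,\zeta^l\rangle$. In the sinks, one action $a^*$ has reward
$$r_d(l,a^*)=\frac{\lambda\varepsilon'}{\sqrt3}\big(d(l-1,a^*)-d(l+1,a^*)\big),$$
and all other actions have reward $-2\lambda H$. This map is $\lambda\varepsilon'$-Lipschitz.

Let $x_j$ be the mean of $\omega^k$ under the policy at state $j$. Put $x=x_1+x_2-1$ and $\beta=\gamma H/30$. The occupancy of sink $l$ is then $\frac H5(1+\frac{2\gamma}3)+\beta\langle x,\zeta^l\rangle$.

**The stable point.** In every sink, $a^*$ has strictly the largest adjusted reward, so $\pi_S$ plays it. Let $d^\circ$ come from a policy that plays $a^*$ in the sinks, is uniform within groups at the control states, and has $x_1=x_2=1/2$. Stability gives $\langle r_{d_S}-\lambda d_S,d^\circ-d_S\rangle\le0$. The sinks contribute $\frac32\lambda\beta^2|x_S|^2$ to this inner product, and the control states contribute at least $-\lambda/M$. Hence $|x_S|\le0.1$ for large $M$.

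**The dynamics.** Start with equal logits within each group at the control states, and equal logits on the actions other than $a^*$ in each sink. The update preserves these equalities. It also increases the probability of $a^*$ in every sink.

Define $G\in\mathbb C$ by writing the three sink values as
$$V(l)=\bar V+\lambda H\beta\sqrt{1+\varepsilon'^2}\,\langle G,\zeta^l\rangle.$$
If the sinks played $a^*$ surely, we would have $G=-\omega^{-100}x$. We initialize the probability of $a^*$ so close to one that, at all times, $|G+\omega^{-100}x|\le\Delta$ and the other sink actions have total occupancy at most $\beta/10$.

At a control state, an action $a$ of group $k$ has
$$Q(j,a)=\text{const}+5\lambda\kappa\langle\omega^k,G\rangle-\lambda\pi(a|j)/5,$$
where $\kappa>0$ is independent of $M$, and $\pi(a|j)\le1/M$. Put $u_{j,k}=e^{-\theta(j,a)}$ and $\phi_j=1/\sum_{a'}e^{\theta(j,a')}$, so that $\pi(a|j)=\phi_j/u_{j,k}$.

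Measure *time* by $\sum_t\lambda\kappa\eta_t$. Define the *local time* of state $j$ as $\sigma_j=\sum_t\lambda\kappa\eta_t\phi_j$. Expanding the exponential in (2) gives
$$u_{j,k}^+=u_{j,k}-(\sigma_j^+-\sigma_j)\big[\langle\omega^k,G\rangle+(\text{a term independent of }k)+O(1/M)\big].\tag{4}$$
The constant in $O(1/M)$ depends only on $\gamma$.

Initialize $u_{j,k}=c_j-\langle\omega^k,z_j\rangle$ for some $z_j\in\mathbb C$, with $c_j$ chosen so that the logits sum to zero. Update $z_j^+=z_j+(\sigma_j^+-\sigma_j)G$. By (4), at all times and for a suitable $c_j$,
$$u_{j,k}=c_j-\langle\omega^k,z_j\rangle+O(\sigma_j/M),\qquad\prod_ku_{j,k}^{1/e_k}=1.\tag{5}$$
We will maintain $\sigma_j\le10e^K|z_j|$. Fix $M$ so that the error in (5) is then at most $\Delta^2|z_j|/100$, and the error in (4) is at most $\Delta^2$. From now on, asymptotic notation refers to $|z_j|\to\infty$ with the environment fixed. One step changes $z_j$ by $O(1)$.

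Write $z_j=|z_j|\omega^{\alpha_j}$. Call group $k$ *far* if its cyclic distance from $\alpha_j$ is at least $3/4$. The product in (5) gives $\min_ku_{j,k}\le1$. Comparing a far group with the nearest group gives $\Delta^2|z_j|/10\le u_{j,k}\le3|z_j|$. Far groups thus have probability $o(1)$, and $|x_j-\omega^{\alpha_j}|\le\Delta$.

At most two groups are not far, and $\phi_j=\Theta(\min_ku_{j,k})$. The product in (5) therefore yields
$$\frac{\phi_j}{|z_j|}=\begin{cases}\Omega(|z_j|^{-Le_k})&\text{if }k\text{ minimizes }u_{j,k},\\ \Theta(|z_j|^{-Le_k})&\text{if }|\alpha_j-k|\le1/4,\\ O(|z_j|^{-L})&\text{if }|\alpha_j|\le4.\end{cases}\tag{6}$$

Say that state $j$ is *advancing* if $G\omega^{-\alpha_j}$ has real part in $[-1.1,-0.9]$ and imaginary part in $[70\Delta,130\Delta]$. In that case, per unit of local time, $|z_j|$ falls by at least $0.8$ and $\alpha_j$ rises by $\Theta(1/|z_j|)$. Also, $\log|z_j|$ falls by at most $1/50$ per unit of $\alpha_j$.

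If $|\alpha_2|\le9$, then
$$|x-\omega^{\alpha_1}|\le11\Delta,\qquad|G+\omega^{\alpha_1-100}|\le12\Delta.\tag{7}$$
So state 1 is advancing. If also $|\alpha_1-\alpha_2|\le14$, then state 2 is advancing too.

**One round.** Suppose $X=|z_1|$ and $Y=|z_2|$ are large, and
$$Y^{2.45}\le X\le Y^{5.5},\quad|\alpha_1|\le3.1,\quad\alpha_2\in[-8,-7.9],\quad\sigma_1\le2X,\quad\sigma_2\le4e^KY.\tag{8}$$
We show that $|\alpha_2|\le9$ until $\alpha_1$ reaches $K-8$, and that (8) then holds with the states exchanged. During this trip, state 1 is advancing, so $e^{-K}X\le|z_1|\le X$ and $\sigma_1\le4X$.

*Stage 1: until $\alpha_1$ reaches $5$.* By (6), this takes time $T=\Theta(X^{2L})$. Both states are advancing. State 2 would need time $\Omega(Y^{12L})\gg T$ to cross $[-7.25,-7]$. So $\alpha_2$ stays in $[-8,-7]$, $|z_2|\ge Y/2$, and $\sigma_2$ grows by at most $Y$.

Let $y=u_{2,-8}-u_{2,-7}$. By (4), $y$ increases at rate $\Omega(1)$ in local time. By (6), it is negative only for time $O(Y^L)=o(T)$. Afterwards $\phi_2=\Theta(u_{2,-7})$, and (5) gives
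$$u_{2,-7}^{1/12}\,(u_{2,-7}+y)=\Theta(Y^{13/12-L}).$$
Since $y$ increases, the final value of $\phi_2$ is at most a constant times each of its earlier values in this period. The period lasts time $\Theta(T)$ and local time $O(y)$, where $y$ now denotes the final value. Hence $\phi_2=O(y/T)$ at the end. Every group other than $-7$ has $u_{2,k}=\Omega(y)$. These groups therefore have total probability $p=O(1/T)$.

*Stage 2: until $\alpha_1$ reaches $b-1$.* This takes time $O(X^L)=o(T)$. All logits of state 2 move at speed $O(p)$, because the actions of group $-7$ have advantage $O(p)$. So $p$ remains $O(1/T)$. Since $\phi_2=O(p|z_2|)$, both $z_2$ and $\sigma_2$ change by $o(Y)$.

*Stage 3: until $\alpha_1$ reaches $b+1$.* This takes time $\Theta(X^{5L})$. Here $-\omega^{-100}x_1$ is within $2\Delta$ of $1$. So for large $K$ and $|\alpha_2|\le9$,
$$|G\omega^{-\alpha_2}-(1-2i\Delta\alpha_2)|\le5\Delta.$$
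Thus $|z_2|$ grows at a rate in $[0.9,1.1]$ in local time. Whenever $|\alpha_2|\ge3$, the angle $\alpha_2$ moves toward zero at rate $\Omega(1/|z_2|)$ in local time.

The angle therefore reaches $[-3,3]$ while $|z_2|=\Theta(Y)$. By (6), this takes time $O(Y^{12L})=o(X^{5L})$. From then on $|\alpha_2|\le3+o(1)$, and the growth rate of $|z_2|$ in time lies between $\Omega(|z_2|^{1-2L})$ and $O(|z_2|^{1-L})$. At the end of the stage,
$$\Omega(X^{5/2})\le|z_2|\le O(X^5),\qquad\sigma_2\le1.2|z_2|.$$

*Stage 4: until $\alpha_1$ reaches $K-8$.* This takes time $O(X^L)$. By the last case of (6), $z_2$ and $\sigma_2$ change by $o(|z_2|)$.

Now $|z_1|=\Theta(X)$, so (8) holds with the states exchanged and with larger moduli. The bound $\sigma_j\le10e^K|z_j|$ held throughout.

**Conclusion.** Start from $z_1=Y^3$ and $z_2=Y\omega^{-8}$ with $Y$ large. The rounds repeat forever. By (7), $x_t$ keeps winding around the origin with $|x_t|\ge0.9$. The coordinates $(l,a^*)$ alone give
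$$\|d_t-d_S\|\ge\beta\sqrt{3/2}\,|x_t-x_S|-\beta/10\ge\gamma H/40.\qquad\square$$

### A.2 Proof of Non-Convergence with Three Actions (Theorem 2)

Call a Lipschitz map $G:\mathbb R^N_+\to\mathbb R^N$ *strongly monotone* if, for some $m>0$,
$$\langle G(x)-G(x'),x-x'\rangle\le-m\|x-x'\|^2\qquad\forall x,x'.$$
For each $U\subseteq[N]$ there is then a unique $x=x(U)\ge0$ that is supported in $U$ and satisfies $G_i(x)\le0$ and $x_iG_i(x)=0$ for all $i\in U$. It is the fixed point of a small projected step along $G$, which is a contraction.

**Definition 2 (Pivot Cycle).** A *pivot cycle* is a periodic sequence of points $x^j$, distinct within a period, together with indices $e_j$. Writing $F_j=\mathrm{supp}(x^j)$ and $U_j=F_j\cup\{e_j\}$, we require $\bigcup_jU_j=[N]$ and
$$G_{e_j}(x^j)>0,\qquad x^{j+1}=x(U_j),\qquad G_i(x^{j+1})<0\quad\forall i\in U_j\setminus F_{j+1}.$$

*Proof of Theorem 2.* Let $n=\lfloor S/10\rfloor-2$. Take $G(x)=b(x)-Jx$ from Lemma 1 below. Take $c$ and $\zeta$ from Lemma 2, applied with $\xi_0=(8/9)^n$.

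**The environment.** There are $N$ states called *gates*, with actions $0,1,2$. Write $(o_i,x_i,w_i)$ for the policy at gate $i$, and $z=(x_1,w_1,x_2,w_2,\dots)$. No transition enters a gate, so $x_i=S\,d(i,1)$.

Let $\Lambda$ be block diagonal with blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Let $\hat J$ act as $J$ on $x$ and as the identity on $w$. For a large absolute constant $\kappa$, the matrix $\kappa\hat J-\Lambda$ is positive definite. Write its Cholesky factorization as
$$\kappa\hat J-\Lambda=B^\top B.$$
This matrix has bounded bandwidth and bounded entries, so the same is true of $B$. Index the columns of $B$ by $(i,1),(i,2)$, and set $B_{k,(i,0)}=0$. Let $I_i$ be the set of rows in which a column of gate $i$ is nonzero. Then $1\le|I_i|=O(1)$.

Add absorbing states $(k,\pm)$ for $k\in[2N]$, and pad with further absorbing states to reach $S\ge5N$ states. Put $\beta=\sqrt{3/2}/(\gamma H)$, and for $k\in I_i$ let
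$$P\big((k,\pm)\mid i,a\big)=\frac1{2|I_i|}\pm\beta B_{k,(i,a)}.$$
These are probabilities once $\gamma\ge\gamma_0$. All rewards are zero except
$$r_d(i,1)=\frac\lambda S\big(\kappa b_i(x)-1\big),\qquad r_d(i,2)=\frac\lambda S\big(\kappa c_i(x)-1\big).$$
For large $S$ we have $\|r\|_\infty\le\lambda$ and $\epsilon_r=O(\lambda(8/9)^{S/10})\le2^{-S/60}\lambda$.

**The dynamics.** Suppose first that the absorbing states play uniformly. The occupancies of $(k,+)$ and $(k,-)$ differ by $2\gamma\beta H(Bz)_k/S$. The value of an absorbing state is $-\lambda H/3$ times its occupancy. So the continuation values contribute $-\frac\lambda S(B^\top Bz)_{(i,a)}$ to $Q(i,a)-Q(i,0)$. The regularizer at the gate itself contributes $\frac\lambda S(1-(\Lambda z)_{(i,a)})$. Adding the rewards gives
$$Q(i,1)-Q(i,0)=\frac{\lambda\kappa}SG_i(x),\qquad Q(i,2)-Q(i,0)=\frac{\lambda\kappa}S\big(c_i(x)-w_i\big).\tag{9}$$

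At an absorbing state $s$, the update (2) is gradient descent on $\frac12\|\pi(\cdot|s)\|^2$ with step $\eta_t\lambda d_t(s)^2$. For small steps, the distance to the uniform policy never increases. If these states start close enough to uniform, (9) holds forever with error at most $\lambda\kappa\zeta/(2S)$.

Interpolate the gate logits linearly, giving step $t$ the duration $\eta_t\lambda\kappa/S^2$. Along this path define
$$g_i=\dot\theta_{i,1}/x_i-\dot\theta_{i,0}/o_i,\qquad h_i=\dot\theta_{i,2}/w_i-\dot\theta_{i,0}/o_i.$$
Since $\sum_a\dot\theta_{i,a}=0$, the path solves equation (11) of Lemma 2 exactly. Within one step, every probability changes by a factor $1+O(\eta_0)$. So condition (12) of that lemma holds for small $\eta_0$.

**Conclusion.** Let $x^*=x([N])$. Consider the policy with $x=x^*$, $w_i=\max\{c_i(x^*),0\}$, and uniform absorbing states. By (9) it has no positive advantage, so it is $\pi_S$.

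By Lemmas 1 and 2, at every time some gate has $x_i\le\xi_0$ and $x_i^*=\Omega(1)$. This gives the bound on the policies, and Proposition 1(b) gives the bound on the gap. By Lemma 3, a limit of the iterates would have no positive advantage and would be stable. So the iterates do not converge. $\square$

**Lemma 1.** There are absolute constants $m,C>0$ such that, for all large $n$, there is a strongly monotone map $G(x)=b(x)-Jx$ in dimension $N\le2n+4$ with these properties.

1. $J$ is symmetric, has bandwidth at most $3$, and satisfies $2mI\preceq J\preceq CI$.
2. $\|b\|_\infty\le C$, and $b$ is $C(8/9)^n$-Lipschitz.
3. $G$ has a pivot cycle in $[0,1/4]^N$.
4. The point $x^*=x([N])$ lies in $[0,1/4]^N$. For each $j$, some $i\notin U_j$ has $x_i^*\ge1/C$.

*Proof.* The variables form pairs $(a_k,b_k)$ for $k=-1,0,\dots,n$. Put $s_k=a_k+b_k$, $y_k=a_k-b_k$, $y_{n+1}=0$ and $R_k=(2/3)^k$. Write $(p_1,p_2,p_3,p_4)=(a_0,a_{-1},b_0,b_{-1})$, with indices modulo 4, and let $\Sigma=\sum_lp_l$. Define
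$$\varrho_k=y_{k+1}-\tfrac43s_k+R_{k+1}\qquad(0\le k\le n),$$
$$E=\tfrac12(\Sigma-1)^2+\tfrac12\sum_{k=0}^n\varrho_k^2-\tfrac12\sum_{k=1}^na_kb_k-\tfrac14(p_1p_3+p_2p_4).$$

**Convexity.** Since $4a_kb_k=s_k^2-y_k^2$, the quadratic part of $2E$ is a sum of forms in disjoint sets of variables. They are $y_{-1}^2/8$, $y_0^2/8$, $(\frac{16}9-\frac14)s_n^2$, and
$$(y_{k+1}-\tfrac43s_k)^2+\tfrac14y_{k+1}^2-\tfrac14s_k^2\qquad(1\le k<n),$$
$$(s_{-1}+s_0)^2+(y_1-\tfrac43s_0)^2+\tfrac14y_1^2-\tfrac18(s_{-1}^2+s_0^2).$$
The minimum over $y$ of $(y-\frac43s)^2+\frac14y^2$ is $\frac{16}{45}s^2$. We have $\frac{16}{45}>\frac14$ and $\frac78(\frac78+\frac{16}{45})>1$, so all the forms are positive definite. Hence $J=\nabla^2E$ has property 1.

**The map.** Put $\nu=(8/9)^{n+1}$ and
$$G=-\nabla E+10\nu\,\Gamma+q,\qquad\Gamma_{p_l}=\frac{p_{l-1}-p_{l+1}}{\max\{\Sigma,1/20\}^2}.$$
The other coordinates of $\Gamma$ are zero. The vector $q$ is a small generic constant, with $\|q\|\le\nu$.

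The field $\Gamma$ has entries at most $20$ in absolute value and is $O(1)$-Lipschitz. So property 2 holds, and $G$ is strongly monotone with modulus $m$ for large $n$. Any $x$ with $\langle G(x),x\rangle=0$ satisfies $\|x\|\le\|G(0)\|/m=O(1)$.

For $q=0$ and $k\ge1$,
$$\begin{aligned}G_{a_k}&=\tfrac43\varrho_k-\varrho_{k-1}+\tfrac12b_k,\qquad G_{b_k}=\tfrac43\varrho_k+\varrho_{k-1}+\tfrac12a_k,\\ G_{p_l}&=1-\Sigma+\tfrac43\varrho_0\,\mathbf 1\{l\text{ odd}\}+\tfrac14p_{l+2}+10\nu\Gamma_{p_l}.\end{aligned}\tag{10}$$

**Bounding $\varrho_0$.** Call a set *admissible* if it contains at most one member of each pair. Let $F$ be admissible, let $x\ge0$ be supported in $F$, and suppose $G_i(x)=0$ on $F$. For $q=0$ we claim:

(a) $\frac43|\varrho_0|\le\frac89$.

(b) If also $G_e(x)\le0$ whenever $F\cup\{e\}$ is admissible, then $\frac43|\varrho_0|\le\nu$.

If $F$ meets pair $k\ge1$, then (10) gives $\sigma\varrho_{k-1}=\frac43\varrho_k$. Here $\sigma=1$ if $a_k\in F$, and $\sigma=-1$ if $b_k\in F$.

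We first show that no $k\ge0$ has both $s_k>R_k$ and $\varrho_k<0$. Suppose some $k\ge1$ does. Then $\sigma\varrho_{k-1}<0$, which means
$$\sigma\big(\tfrac43s_{k-1}-R_k\big)>s_k>R_k.$$
Since $s_{k-1}\ge0$, this forces $\sigma=1$, $s_{k-1}>R_{k-1}$ and $\varrho_{k-1}<0$. By descent, it suffices to exclude $s_0>1$ with $\varrho_0<0$. In that case the positive variable among $p_1,p_3$ has $G_{p_l}<-s_{-1}+10\nu s_{-1}\le0$, a contradiction.

It follows that $y_{k+1}=0$ implies $s_k\le R_k$, and hence $|\varrho_k|\le R_{k+1}$. For (a), take the largest $k\le n$ such that $F$ meets all of the pairs $1,\dots,k$. Then $y_{k+1}=0$, and
$$\tfrac43|\varrho_0|=(\tfrac43)^{k+1}|\varrho_k|\le(\tfrac89)^{k+1}.$$
For (b), every pair $k\ge1$ missed by $F$ satisfies $\frac43\varrho_k\pm\varrho_{k-1}\le0$. So $|\varrho_{k-1}|\le\frac43|\varrho_k|$ for all $k\ge1$, and the same calculation applies with $k=n$.

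For fixed $F$, the hypotheses are closed conditions on $(x,q)$, and $x$ is bounded. By compactness, (a) and (b) hold for all small $q$ with the bounds $0.9$ and $2\nu$.

**A pivot always exists.** Let $U$ be admissible and contain some $p_l$. Let $x=x(U)$ have support $F$. From $G_{p_l}\le0$ and (a), we get $\Sigma\ge0.1-201\nu\ge1/20$.

So, for some $l$, the $p$-variables in $F$ are $\{p_l\}$ or $\{p_l,p_{l+1}\}$. The equation $G_{p_l}=0$ gives $\Sigma\le2$. If the hypothesis of (b) held, then
$$0\ge G_{p_{l+1}}-G_{p_l}\ge10\nu/\Sigma-2\nu-2\nu>0.$$
Hence there is an $e$ with $G_e(x)>0$ and $F\cup\{e\}$ admissible.

Take the least such $e$ and move to $x(F\cup\{e\})$. Starting from $U=\{p_1\}$, this rule continues forever on a finite set of points, so it enters a cycle.

For the strict inequalities in Definition 2, fix $F$ and $i\notin F$. Suppose $G$ vanishes on $F\cup\{i\}$ at a point supported in $F$. Then the restriction of $q$ to $F\cup\{i\}$ lies in a fixed Lipschitz image of $\mathbb R_+^{F}$, which is a null set. We choose $q$ outside these finitely many null sets.

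**The cycle uses every $p_l$.** On the open segment from $x^j$ to $x^{j+1}$, strong monotonicity gives
$$\langle G,x^{j+1}-x^j\rangle>\langle G(x^{j+1}),x^{j+1}-x^j\rangle\ge0.$$
Suppose $p_l$ belongs to no $U_j$. Every segment has admissible support and $\Sigma\ge1/20$. Along it, the left side is the derivative of
$$-E+\langle q,x\rangle+10\nu\,(p_{l+3}-p_{l+1})/\Sigma.$$
This function would then increase strictly around a closed loop, which is impossible.

**The solution.** Delete the variables outside $\bigcup_jU_j$ by fixing them at zero. This preserves the cycle and properties 1 and 2.

For $q=0$, and whichever variables with $k\ge1$ are deleted, the map commutes with the shift $p_l\mapsto p_{l+2}$. Its unique solution thus has $p_1=p_3$ and $p_2=p_4$. The inequality $G_{p_2}\le0$ gives $\Sigma\ge1$, so both members of some pair are at least $1/4$. The solution moves by at most $\|q\|/m$ when $q$ is added, so both are at least $1/5$ for small $q$. Each $U_j$ misses one of them.

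Finally, replace $G(x)$ by $hG(x/h)$ for a small absolute constant $h$. This puts all the points in $[0,1/4]^N$. $\square$

**Lemma 2.** Let $G$ be strongly monotone with a pivot cycle in $[0,1/4]^N$, and let $\xi_0>0$. There are a $\xi_0$-Lipschitz map $c:\mathbb R^N\to[-\xi_0,\xi_0]^N$, a number $\zeta>0$, and a nonempty open set of initial logits with the following property.

Let $(o_i,x_i,w_i)=\mathrm{softmax}(\theta_i)$. Suppose a Lipschitz path starts in this set and satisfies, almost everywhere,
$$\dot\theta_i=\big(-o_i\bar Q_i,\ x_i(g_i-\bar Q_i),\ w_i(h_i-\bar Q_i)\big),\qquad\bar Q_i=x_ig_i+w_ih_i,\tag{11}$$
$$|g_i-G_i(x)|\le\zeta,\qquad|h_i-c_i(x)+w_i|\le\zeta.\tag{12}$$
Then at every time there is a $j$ such that $x_i\le\xi_0$ for all $i\notin U_j$.

*Proof.* Normalize the logits of each gate to sum to zero. For one gate, drop the index and put
$$\ell=\log\frac x{1-x},\qquad D=\frac{\sqrt{ow}}x,\qquad W=\frac ow,\qquad\Psi=\frac{x(o-w)^3}{o^2w^2}.$$
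Then $x\le1/D$ and $\Psi\le1/w^2$. In terms of the logits, $D=e^{-3\theta_1/2}$, $W=e^{\theta_0-\theta_2}$ and $\Psi=(e^{-\theta_2}-e^{-\theta_0})^3$. Differentiation gives
$$\dot\ell=2x(1-x)G_i+O(w+\zeta),\tag{13}$$
$$\dot D=-\frac{3o}{2\sqrt W}\big((1-x)g-wh\big),\tag{14}$$
$$\dot W=-o(1+o-w)h-o(o-w)g\,\frac{\sqrt W}D,\tag{15}$$
$$\dot\Psi=-3x\,\frac{(o-w)^2}o\,\frac hw.\tag{16}$$
Thus a large $D$ holds $x$ down, and a large $W$ slows every change in $D$.

We choose constants in the order $\xi,\alpha,\xi_1,T_0,\bar w,\delta,\delta'$. The constant $T_0$ is large, and each of the others is small in terms of its predecessors. Set $\zeta=\delta'/4$. The letter $C$ denotes constants that depend only on $G$ and the cycle.

**Step 1: The map $c$.** Take $\xi\le\min\{\xi_0,0.01\}$ so that the balls of radius $2\xi$ around the points of the cycle are disjoint. Let $B_j$ be the closed ball of radius $\xi$ around $x^j$. For small $\xi$ and $\alpha$, every nonnegative point of $B_j$ satisfies
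$$x_i\ge\xi\ \ (i\in F_j),\qquad G_{e_j}\ge2\alpha,\qquad G_i\le-2\alpha\ \ (i\in U_{j-1}\setminus F_j).$$
Note that $e_{j+1}\notin U_j$. On $B_{j+1}$ set
$$c_i=\delta\ \text{ if }i\in U_j,\qquad c_i=\delta'\ \text{ if }i=e_{j+1},\qquad c_i=-\delta\ \text{ otherwise}.$$
Interpolate radially to zero at radius $2\xi$. The Lipschitz constant is at most $C\delta/\xi\le\xi_0$.

**Step 2: The motion of $x$ when all $w_i\le\bar w$.** For $F_j\subseteq U\subseteq U_{j-1}$, let $\Phi=\sum_{i\in U}v_i(\ell_i)$, where
$$v_i'(\ell_i)=\frac{x_i-x_i^j}{2x_i(1-x_i)}.$$
If $x_i^j>0$, normalize $v_i$ to have minimum zero. Otherwise take $v_i(\ell)=(\ell+e^\ell)/2$. By (13), strong monotonicity and the definition of $x(U_{j-1})$,
$$\dot\Phi\le-m\|x-x^j\|^2+C\max_{i\notin U}x_i+C\bar w\max_{i\in U}e^{|\ell_i|}.\tag{17}$$
We draw two consequences.

*Staying.* Once $\|x-x^j\|\le\xi_1/2$, the point remains in $B_j$ as long as $x_i\le\xi_1$ for all $i\notin F_j$.

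To see this, take $U=F_j$. Choose $v>0$ so that $\Phi\le v$ keeps the coordinates in $F_j$ within distance $\xi/2$ of $x^j$. For small $\xi_1$ and $\bar w$, we start with $\Phi<v/2$, and (17) is negative whenever $v/2\le\Phi\le v$. The other coordinates have norm at most $\sqrt N\xi_1\le\xi/4$.

*Moving.* Suppose $x\in B_j$ and $x_i\ge\xi_1$ on $U_j$. If the other coordinates remain at most $\bar w$, then $\|x-x^{j+1}\|\le\xi_1/2$ within time $T_0$.

To see this, use (17) with target $x^{j+1}$ and $U=U_j$. During this period $|\ell_i|\le\log(1/\xi_1)+CT_0$ on $U_j$. If the claim failed, then for small $\bar w$ the function $\Phi$ would fall by at least $m\xi_1^2T_0/8$. Its initial value is bounded in terms of $\xi_1$. But for small $\bar w$, (13) gives $\frac d{dt}e^{-\ell_i}\le C$, and so $\Phi\ge-\frac N2\log(1/\xi_1+CT_0)$. This is a contradiction for large $T_0$.

Taking $\bar w$ small also ensures $x_i\le1-4\bar w$ in both situations.

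**Step 3: The probabilities $w_i$ stay small.** Suppose $w<4\delta$ initially. We show that $w<\bar w$ as long as $x\le1-3\bar w$.

Otherwise, let $t_1$ be the first time with $w=\bar w$, and let $t_0$ be the last earlier time with $w=4\delta$. On $[t_0,t_1]$ we have $o\ge2\bar w\ge2w$ and $h\le-w/2$. Equations (15) and (16) give $\frac d{dt}\log W\ge-Cox$ and $\dot\Psi\ge\frac38ox$. Since $\Psi(t_0)\ge0$,
$$\log\frac{\bar w^2}{2\delta}\le\log\frac{W(t_0)}{W(t_1)}\le C\,\Psi(t_1)\le\frac C{\bar w^2}.$$
This is false for small $\delta$. The path below is always in one of the two situations of Step 2. By continuity, we may therefore use $w_i\le\bar w$ throughout. In particular, $|\dot D|\le C\sqrt{\bar w}\le1$.

**Step 4: The induction.** The *age* of a gate $i\notin U_j$ is the least $k\ge1$ with $i\in U_{j-k}$. It is at most the period of the cycle. Put $\beta=\alpha\sqrt\delta/2$. Say that the path is in *position $(j,T)$* if:

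- $x\in B_j$, and every $i\in U_j$ has $x_i\ge\xi_1$ and $W_i\le2/\delta'$.
- Every gate of age $k$ has $\beta(2K)^{1-k}T\le D\le2kT$ and $W\le2kT$. If $k\ge2$, it also has $W\ge\delta T$.

The constant $K\ge1$ is fixed below, using only the upper bounds in this definition. We show that for large $T$, position $(j,T)$ leads to position $(j+1,T')$ with $T\le T'\le KT$. This takes time at least $T$, and meanwhile $x_i\le\xi_1$ outside $U_j$. Asymptotic notation now refers to $T\to\infty$ with all the constants fixed.

By (14) and (15), in time $T_0$ the gates outside $U_j$ change $D$ and $W$ by $O(1)$. They keep $x_i\le1/D_i\le\bar w$. So by Step 2, the path comes within $\xi_1/2$ of $x^{j+1}$. At that moment the gates in $U_j$ have $D,W=\Theta(1)$, because logits move at bounded speed.

Let $T'$ be the further time until some gate outside $F_{j+1}$ reaches $x_i=\xi_1$. Call this period the *stay*. During it $x\in B_{j+1}$. Gates outside $F_{j+1}$ have $o\ge0.98$ and $o(1+o-w)\in[1.9,2]$. For $e_{j+1}$ and for gates in $U_j\setminus F_{j+1}$, the bracket in (14) has the sign of $g$ and magnitude at least $\frac23|g|\ge\frac23\alpha$.

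*The gate $e_{j+1}$: upper bound on $T'$.* While $W\ge2/\delta'$, we have $h\ge\delta'/4$, so $\dot W\le-\delta'/4$. Afterwards $W$ stays at most $2/\delta'$, so $\dot D\le-\frac23\alpha\sqrt{\delta'}$. Since $D$ is positive, the upper bounds on $D$ and $W$ give $T'\le KT$ for a constant $K$.

*The other gates outside $U_j$.* While $D$ exceeds half its initial value, (15) gives $W=O(T)$, and its last term is $O(T^{-1/2})$. Since $c_i=-\delta$, we get $\delta\le\dot W\le1$. By (14), $D$ then changes by at most
$$\int_0^{KT}\frac{C\,dt}{\sqrt{\delta t}}=O(\sqrt T).$$
So $D$ keeps at least half its value, and these gates cannot end the stay. They finish with $W\ge\delta T'$.

*The gates in $U_j\setminus F_{j+1}$.* By (13), $\dot\ell<0$ when $x\in[\xi_1/2,\xi_1]$. These gates cannot end the stay either.

Equation (14) gives $\frac d{dt}\log D\ge x|g|$. When $W\ge2/\delta$, we have $h\ge\delta/4$, and (15) gives $\frac d{dt}\log W\le x|g|$. Hence $W=O(D)$ throughout, and $\dot D=\Omega(D^{-1/2})$. After time $t$, the last term of (15) is therefore $O(t^{-1/3})$.

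It follows that after time $O(1)$, we have $\dot W\le-\delta/4$ whenever $W\ge2/\delta$. After a further time $O(1)$, we have $W\le2/\delta$ and $\dot D\ge\frac23\alpha\sqrt\delta$. If $T'$ is large, these gates finish with $\beta T'\le D\le2T'$ and $W\le2T'$.

*The gate $e_{j+1}$: lower bound on $T'$.* This gate must be the one that ends the stay. While $W$ falls to $2/\delta'$, we have $|dD/dW|=O(W^{-1/2})$, so $D$ changes by only $O(\sqrt T)$. The stay thus outlasts this fall, and it ends with $W\le2/\delta'$.

If the gate's age is at least two, then $W$ starts above $\delta T-O(1)$. During the fall, (15) gives $\dot W\ge-3\delta'$. So $T'\ge\delta T/(3\delta')-O(1)\ge T$.

If its age is one, then $D$ starts above $\beta T-O(1)$. Until $D$ halves, (15) gives $\dot W\ge\delta'$ whenever $W\le1/(3\delta')$. After time $O(1)$ we therefore have $|\dot D|\le C\sqrt{\delta'}$. So $T'\ge\beta T/(2C\sqrt{\delta'})-O(1)\ge T$, because $\delta'/\delta$ is small.

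*The gates in $F_{j+1}$.* These have $x\ge\xi$ and $o\ge1/2$, and they start with $\Psi=O(1)$. If $\Psi>4/\delta^2$, then $w<\delta/2$, and (16) gives $\dot\Psi\le-\Omega(1)$. So after time $O(1)$ we have $\Psi\le4/\delta^2$. Then $W\le\sqrt{2\Psi/\xi}\le2/\delta'$.

Together with $T\le T'\le KT$, these estimates give position $(j+1,T')$ at the end of the stay.

**Step 5: The initial set.** Fix a large $T$. Take the interior of the set of logits that are in position $(1,T)$ and have all $w_i<4\delta$. This interior is nonempty. It contains the point with $x_i=x_i^1$ on $F_1$, $x_{e_1}=2\xi_1$, $w_i=\delta$ on $U_1$, and $D_i=W_i=T$ elsewhere. Step 4 then applies forever. $\square$

### A.3 Proof of the Matching Guarantee (Theorem 3)

*Proof.* Rescale the rewards and step sizes so that $\lambda=1$, and put $\epsilon=\epsilon_r+\epsilon_p$. Below, $L$ denotes a polynomial in the stated parameters that may grow from line to line.

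Let $f$ and $\mathrm{Adv}$ be the objective and the advantage function in the fixed MDP induced by $\pi_0$, viewed as functions of the policy. Occupancies and values are expressed through the resolvent of the policy's transition matrix, whose rows sum to $H$. They are therefore $L$-Lipschitz in $(\pi,r,P)$, and $f$ is $L$-smooth in $\theta$. By Assumption 1,
$$\theta_{t+1}=\theta_t+\eta_t(\nabla f(\theta_t)+e_t),\qquad\|e_t\|\le\sigma/4.$$
Here $\sigma=L\epsilon$ if $\epsilon>0$, and $\sigma$ is any positive number otherwise. We may assume $\sigma\le1$. When $\|\nabla f(\theta_t)\|>\sigma$, smoothness gives
$$f(\theta_{t+1})-f(\theta_t)\ge\tfrac13\|\nabla f(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|.\tag{18}$$

**Policies with small gradient.** For $u\le1$, let $\mathcal N(u)$ be the set of policies with $\|\nabla f\|\le u$. Partition it into at most $2^{SA}$ classes according to the set $\{(s,a):d(s,a)\le\sqrt u\}$. Outside that set, $|\mathrm{Adv}|\le\sqrt u$. For two policies of the same class, (3) gives
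$$\|d-d'\|^2=\langle\mathrm{Adv},d'\rangle+\langle\mathrm{Adv}',d\rangle\le L\sqrt u.$$
Every state has occupancy at least $\rho_{\min}$. So each class has diameter at most $Lu^{1/4}$ in policy space.

**The objective settles.** The sequence $f(\theta_t)$ crosses downward every level strictly between its lower and upper limits. By (18), such a step starts in $\mathcal N(\sigma)$, and it changes $f$ by at most $L\sigma$. These levels are thus covered by $2^{SA}$ intervals of length $L\sigma^{1/4}$.

Hence $f(\theta_t)$ eventually stays in an interval of length $\omega=2^{SA}L\sigma^{1/4}$. We may assume $\omega\le1$, since otherwise the theorem is trivial.

**The policy settles.** Put $u=\omega^{4/5}\ge\sigma$. By (18), every late run of consecutive steps taken outside $\mathcal N(u)$ has total length at most $3\omega/u=3u^{1/4}$. A step taken from $\mathcal N(u)$ has length at most $2u$. The softmax map is 1-Lipschitz, so the same bounds hold for the policies.

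If the iterates eventually avoid $\mathcal N(u)$, they converge. Otherwise every late iterate lies within $5u^{1/4}$ of the previous visit to $\mathcal N(u)$. Any two late iterates are then joined by a chain of at most $2^{SA}$ classes, with gaps of at most $5u^{1/4}$. In both cases the late iterates have diameter at most
$$2^{SA}Lu^{1/4}\le4^{SA}L\sigma^{1/20}.$$

So each $\mathrm{Adv}_t(s,a)$ eventually varies by at most $4^{SA}L\sigma^{1/20}$. By Lemma 3, its upper limit obeys the same bound. Finally, concavity and (3) give $\mathrm{Gap}(\pi_t)\le H\max_{s,a}\mathrm{Adv}_t(s,a)$. $\square$

**Lemma 3.** Suppose $\rho_{\min}>0$, the rewards are bounded, and each step of (2) changes each logit by at most one. Then $\liminf_t\mathrm{Adv}_t(s,a)\le0$ for every $(s,a)$.

*Proof.* Fix $s$. Put $u_b=e^{-\theta_t(s,b)}$ for each action $b$, and $\tau_t=\eta_td_t(s)/\sum_bu_b^{-1}$. One step subtracts $\vartheta\,\tau_t\mathrm{Adv}_t(s,b)$ from $u_b$, for some $\vartheta\in[1/2,2]$.

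Suppose $\mathrm{Adv}_t(s,a)$ is eventually above a positive constant. Since $u_a>0$, we get $\sum_t\tau_t<\infty$. So every $u_b$ is bounded above. The product of the $u_b$ is constant, so each is also bounded away from zero. Then $\tau_t=\Omega(\eta_t)$, which contradicts $\sum_t\eta_t=\infty$. $\square$

### A.4 Proof of Proposition 1

*Proof.* Projection is nonexpansive, so the update in (a) is Lipschitz with constant $1-\eta\lambda+\eta\epsilon_r<1$. Its fixed points are the $d$ with $\langle r_d-\lambda d,d'-d\rangle\le0$ for all $d'\in\mathcal C$. These are exactly the stable points. This proves existence, uniqueness and (a).

Let $\mathcal T$ be the update with $\eta=1/\lambda$, and let $d=d^\pi$. Strong concavity gives $\mathrm{Gap}(\pi)\ge\frac\lambda2\|d-\mathcal T(d)\|^2$. The contraction gives $\|d-\mathcal T(d)\|\ge(1-\epsilon_r/\lambda)\|d-d_S\|$. This proves (b).

Under the natural gradient flow, $\frac d{dt}\log\pi_t=\mathrm{Adv}_t$. By (3) and the stability of $d_S$,
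$$\frac d{dt}\sum_sd_S(s)\,\mathrm{KL}\big(\pi_S(\cdot|s)\,\|\,\pi_t(\cdot|s)\big)=-\langle\mathrm{Adv}_t,d_S\rangle\le-(\lambda-\epsilon_r)\|d_t-d_S\|^2.$$
So $\|d_t-d_S\|^2$ is integrable. It is also Lipschitz in time, and therefore tends to zero. $\square$
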